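# Global Gromov–Wasserstein Alignment in Time Polynomial in the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slicing replaces the optimization over couplings in the inner product Gromov–Wasserstein (IGW) problem by sorting, but leaves a nonconvex minimization over orthogonal matrices. Exhaustive search solves it in time $\varepsilon^{-\Theta(d^2)}$, although $\varepsilon^{-O(d)}$ samples determine a distribution on the unit ball of $\mathbb R^d$ to accuracy $\varepsilon$. We close this gap, up to a Hölder loss whose exponent does not depend on $d$. With no genericity assumption, we find an alignment of sliced cost $O_d(\sqrt{\mathrm{OPT}}+\varepsilon)$ in time $\varepsilon^{-O(d)}$, and obtain a similar guarantee for IGW itself. For square-integrable densities, the sliced problem admits such a guarantee in polynomial time with a dimension-free exponent. We also construct an invariant Hilbertian metric that has parametric sample complexity, is computable in polynomial time with a dimension-free exponent, and dominates $\mathsf{IGW}^{d/2+4}$. The exponent $d/2+4$ is optimal up to the additive constant.

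## 1. Introduction

The Gromov–Wasserstein (GW) problem [15] compares two distributions through their internal geometry, so they need not share a coordinate system. On $\mathbb R^d$ it is costly in two ways. First, an empirical measure may need $\varepsilon^{-d}$ points to come within $\varepsilon$ of its population. Second, the known global solvers search a space of matrices whose dimension is of order $d^2$, at cost $\varepsilon^{-\Omega(d^2)}$. Aligning $n$ samples to the accuracy they support thus takes time $n^{\Omega(d)}$.

Vayer et al. [20] proposed slicing as a remedy, but the one-dimensional formula they used fails [3]. Gong, Rioux, and Goldfeld [9] showed that sorting does solve the univariate problem for the inner product cost, and obtained a sliced distance with dimension-free statistical rates. To be rotation invariant, their distance includes a minimization over the Stiefel manifold. Their algorithm is only guaranteed to reach a critical point of this problem, and they ask for more efficient methods. The search over roughly $d^2/2$ parameters therefore survives slicing. We show that it can be avoided.

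### 1.1. Contributions

Let $\mu,\nu$ be supported in the unit ball of $\mathbb R^d$, and write $\underline{\mathsf{IGW}}$ for the sliced distance of [9]. Below, $C$ is an absolute constant, and multiplicative constants depending on $d$ are suppressed.

1. For $n$-point clouds, we find an orthogonal matrix of sliced cost at most $\underline{\mathsf{IGW}}^{1/2}+\varepsilon$ in time $n^C\varepsilon^{-Cd}$ (Theorem 4.1).
2. Given $n$ samples from square-integrable densities, we find one of sliced cost at most $\underline{\mathsf{IGW}}^{1/27}+n^{-1/14}$ in time $n^C$ (Theorem 4.2). No exponent here depends on $d$.
3. For unsliced IGW, we find a coupling of cost at most $\mathsf{IGW}^{1/8}+\varepsilon$ in time $n^C\varepsilon^{-Cd}$. Isomorphic distributions are aligned from $n$ samples at rate $n^{-1/(d+6)}$ in time $n^C$ (Theorem 4.3).
4. We construct a Hilbertian metric on isomorphism classes that lies between $\mathsf{IGW}^{d/2+4}$ and $\mathsf{IGW}^{1/2}$ and can be estimated at rate $n^{-1/2}$ in time $n^C$. No distance with this empirical rate dominates $\mathsf{IGW}^{\beta}$ for $\beta<d/2$ (Theorem 4.4).

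The starting point is that sliced IGW is, within a factor $\sqrt2$, the distance between two orbits of a linear action of $O(d)$. We transform the data by an iterated spectrogram. Each step takes the square root of the bandwidth and doubles the number of variables, so the size of the data stays essentially fixed. After boundedly many steps, a very coarse search over $O(d)$ suffices.

The transform discards phases, and the main work is to show that it discards little else. Phases commute, and we turn this fact into an inequality for commutators. It implies that only $\lfloor d/2\rfloor$ directions in $O(d)$, the rank of the group, remain to be searched finely.

These guarantees are of Hölder type. They are weaker than the additive guarantee of exhaustive search when the optimal cost is large compared with $\varepsilon$. The constants depending on $d$ are very large and are not made explicit.

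### 1.2. Related Literature

The dual formulation of [22] reduces Euclidean GW to a nonconvex problem in about $d^2$ variables, and [18] gives a global cutting-plane method in a space of similar dimension. The closest complexity result is the approximation scheme of Soubrier et al. [19], in which the exponent of $1/\varepsilon$ is at least of order $d^2$. In three dimensions, [16] reduces sliced Wasserstein alignment to Euclidean alignment on a grid of rotations. Frequency marching [13] refines an alignment found at low frequencies. A distribution may, however, have no low-frequency asymmetry at all.

Matching tuples of anchor points costs $n^{O(d)}$ [1]. Exact congruence of rational point sets can be tested with a dimension-free exponent [2], but independent samples are not congruent. Bürgisser et al. [4] study the approximation of orbit distances for torus actions. Alignment-free surrogates for GW include [11, 17, 21]. We know of no earlier surrogate with all the properties in item 4.

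Several ingredients come from elsewhere. Iterating a modulus to move energy to low frequencies is the idea of Mallat's scattering transform [14], and the gain in regularity of a spectrogram is reflected in Carlen's identities [6]. Commutators pass information between scales in the Solovay–Kitaev algorithm [7]. The map $u\mapsto u\otimes u/|u|$ is a standard bi-Lipschitz invariant [5], and kernels averaged over a group appear in [10]. The commutator inequality (Proposition 3.1) and the volume bound derived from it (Proposition 3.2) appear to be new.

## 2. Background and Preliminaries

Fix $d\ge2$. Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\hat\mu_n$ be the empirical measure of $n$ independent samples from $\mu\in\mathcal P(B)$. An *$n$-point cloud* is a uniform measure on $n$ points of $B$, with repetitions allowed. Set
$$G=O(d),\qquad \mathfrak g=\mathfrak{so}(d),\qquad D=d(d-1)/2,\qquad r=\lfloor d/2\rfloor .$$
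We give $\mathfrak g$ the Frobenius norm $|\cdot|$, and $G$ the associated bi-invariant distance and Haar probability measure $dg$. The uniform probability measure on $\mathbb S^{d-1}$ is $d\theta$.

The letter $C$ denotes absolute constants. The symbol $\lesssim$ hides constants depending only on $d$ and on the order of any derivative or moment involved.

Running times count real arithmetic operations, elementary functions, and uniform or Gaussian draws. Eigendecompositions, matrix exponentials and logarithms, and constrained least squares problems have constant cost when their size depends only on $d$. Algorithms may use constants that depend on $d$.

### 2.1. Inner Product Gromov–Wasserstein Distances

For a coupling $\pi\in\Pi(\mu,\nu)$, put
$$\operatorname{dis}(\pi)^2=\iint|\langle x,x'\rangle-\langle y,y'\rangle|^2\,d\pi\,d\pi,\qquad \mathsf{IGW}(\mu,\nu)=\min_\pi\operatorname{dis}(\pi).$$
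On the line, this minimum is attained by the monotone or the anti-monotone coupling [9, Theorem 3.1]. The sliced distance is
$$\underline{\mathsf{IGW}}=\min_{g\in G}\underline{\mathsf{IGW}}_g,\qquad \underline{\mathsf{IGW}}_g(\mu,\nu)^2=\int\mathsf{IGW}\big((\theta^\intercal g)_\sharp\mu,(\theta^\intercal)_\sharp\nu\big)^2\,d\theta .$$
Unequal dimensions $d_x\le d_y=d$ are covered by padding with zeros, since every element of the Stiefel manifold extends to an orthogonal matrix. We also use the Procrustes–Wasserstein distance $\mathsf{PW}(\mu,\nu)=\min_g\mathsf W_2(g_\sharp\mu,\nu)$.

**Lemma 2.1** (Comparison). *In any dimension $d\ge1$, for $\mu,\nu\in\mathcal P(B)$, $\pi\in\Pi(\mu,\nu)$ and $g\in G$,*
$$\operatorname{dis}(\pi)^2\le4\int|gx-y|^2d\pi,\qquad \frac{\mathsf{PW}^2}{\sqrt{2d}}\le\mathsf{IGW}\le2\,\mathsf{PW}.$$
*If $\int yy^\intercal d\nu\succeq c\,\mathbf I$, then also $c\,\mathsf{PW}^2\le2\,\mathsf{IGW}^2$.*

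The proof, in Appendix A.1, follows the computation in [23, Lemma 3.2] and [9, Proposition 2.2].

### 2.2. Representations and Hermite Spaces

A finite-dimensional unitary representation of $G$ has *bandwidth* $\Lambda$ if $\|Xv\|\le\Lambda|X|\|v\|$ for all $X\in\mathfrak g$ and all $v$. Here $Xv=\frac{d}{dt}e^{tX}v|_{t=0}$.

When $d$ divides $m$, the group acts diagonally on $\mathbb R^m=(\mathbb R^d)^{m/d}$, and hence on $L^2(\mathbb R^m)$. Let $A_i=(x_i+\partial_i)/\sqrt2$ and $N=\sum_iA_i^*A_i$. The range $\mathcal E_m(L)$ of $\mathbf 1_{N\le L}$ is spanned by the Hermite functions of degree at most $L$, so it has dimension at most $(L+1)^m$.

An element $X\in\mathfrak g$, extended block-diagonally, acts as $\sum X_{ij}A_i^*A_j$. Thus $\mathcal E_m(L)$ is a representation of bandwidth $L$. It is isomorphic to the polynomials of degree at most $L$, so the action is computable in time polynomial in the dimension.

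For $z\in\mathbb C^m$, the Weyl operator $W_z=\exp\sum_i(z_iA_i^*-\bar z_iA_i)$ is unitary, and $W_{z+z'}=W_zW_{z'}$ up to a unimodular scalar. For every Hilbert–Schmidt operator $Q$ we have [8, Chapter 1]
$$W_z^*A_i=(A_i+z_i)W_z^*,\qquad gW_zg^{-1}=W_{gz},\qquad \int_{\mathbb C^m}\|QW_z^*f\|^2dz=\pi^m\|Q\|_{\rm HS}^2\|f\|^2. \tag{1}$$

## 3. Global Optimization over the Orthogonal Group

Fix an integer $k\ge2$ with $3D(D+k)2^{1-k}\le1$, and then a small $\gamma>0$. For a large parameter $\lambda$, set
$$s=\lambda^\gamma,\qquad L_j=\lambda^{2^{-j}}s^6,\qquad m_j=2^jd,\qquad \ell=\lambda^{2^{1-k}},\qquad \kappa=\ell^{D+k}.$$
Note that $L_{j+1}=s^3\sqrt{L_j}$. For $0\le j\le k$, define representations
$$\mathcal H_j=\mathcal E_{m_j}(L_j)\otimes V_j,\qquad V_0=\mathbb C,\qquad V_{j+1}=\operatorname{End}\big(\mathcal E_{m_j}(s)\otimes V_j\big),$$
where $G$ acts on endomorphisms by conjugation. Each $V_j$ has bandwidth $\lesssim s$, and its dimension is at most a fixed power of $s$.

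We can therefore choose $\gamma=\gamma(d)$, and then $\lambda_0=\lambda_0(d)$, so that for $\lambda\ge\lambda_0$ the space $\mathcal H_k$ has bandwidth $\ell$ and
$$(L_j+1)^{m_j}\dim V_j\le\lambda^{d+1},\qquad L_0\le\lambda\ell,\qquad L_1\cdots L_k\le\lambda\ell,\qquad \kappa^{3D}\le\lambda. \tag{2}$$
We enlarge $\lambda_0$ whenever needed. A quantity is $O(\lambda^{-\infty})$ if it is $O_{d,j}(\lambda^{-j})$ for every $j$.

### 3.1. Demodulation

Fix $j<k$, and abbreviate $m=m_j$, $L=L_j$, $V=V_j$ and $U=L^2(\mathbb R^m)\otimes V$. Let $K$ be the positive multiple of $e^{-N}$ with $\|K\|^2_{\rm HS}=\pi^{-m}$. For a unit vector $f\in\mathcal H_j$, define
$$u(z)=KW_z^*f\in U,\qquad \Phi(z)=P(u(z)),\qquad P(u)=\frac{uu^*}{\sqrt{|u|^2+\tau^2}},\qquad \tau=e^{-s}.$$
Thus $u(z)$ is the part of $f$ near the phase-space point $z$, and $\Phi(z)$ records it up to a phase.

After the unitary change of variables $y=L^{-1/4}z$, we regard $\Phi$ as an element of $L^2(\mathbb R^{2m})\otimes{\rm HS}(U)$. This space contains $\mathcal H_{j+1}$. Let $T_jf$ be the orthogonal projection of $\Phi$ onto $\mathcal H_{j+1}$, and extend $T_j$ by positive homogeneity.

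**Proposition 3.1** (Demodulation). *The map $T_j$ is equivariant and $4$-Lipschitz, and $\|T_jf\|\le\|f\|$. For $|X|,|Y|\le1$,*
$$\|[X,Y]f\|\lesssim L_{j+1}\big(\|XT_jf\|+\|YT_jf\|\big)+O(\lambda^{-\infty})\|f\|. \tag{3}$$
*For $\zeta\in(0,1)$, the vector $T_jf$ can be computed with root-mean-square error $\zeta\|f\|$ in time $\lesssim(\lambda^d/\zeta)^C$.*

Inequality (3) says that the commutator of two approximate symmetries of $T_jf$ is an approximate symmetry of $f$. See Section 5.1 for the proof.

Let $S=T_{k-1}\circ\dots\circ T_0$, applied componentwise on $\mathcal H_0^p$. This is an equivariant $4^k$-Lipschitz map into $\mathcal H_k^p$.

### 3.2. Volume of Approximate Stabilizers

For $a\in\mathcal H_k^p$, let $\sigma_1\le\dots\le\sigma_D$ be the singular values of the real-linear map $X\mapsto Xa$, with orthonormal singular vectors $X_1,\dots,X_D\in\mathfrak g$. Put
$$\omega_\delta(a)=\prod_{i=1}^D(1+\sigma_i/\delta)^{-1}.$$
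This is the first-order prediction for the volume of $\{g:\|ga-a\|\le\delta\}$. The next result shows that almost fixing $f$, rather than just $Sf$, imposes only $r$ further constraints.

**Proposition 3.2** (Volume bound). *Let $f\in\mathcal H_0^p$ with $\|f\|\le1$, and let $a=Sf$, $\delta\ge\lambda^{-2d}$ and $0<\rho\le1$. There is a set $\Gamma\subset G$ of measure $\gtrsim\kappa^{-D}\rho^r\omega_\delta(a)$ such that every $g\in\Gamma$ factors as $g=g'g''$ with*
$$\|ga-a\|\le\delta,\qquad \|g'f-f\|\le\lambda\delta,\qquad \operatorname{dist}(g'',\mathbf I)\le\rho .$$

The proof, in Section 5.2, combines (3) with the structure of subalgebras of $\mathfrak g$.

### 3.3. The Algorithm

Let $a,b$ have norm at most $2$ in a representation of bandwidth $\Lambda\ge\ell$. Fix $J=J(d)$ with $4\ell^{-J/2}\le\lambda^{-2d}$. For $h_0\in G$, define ${\rm GN}_{a,b}(h_0)=h_J$ by the Gauss–Newton iteration
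$$h_{i+1}=h_ie^{Y_i},\qquad Y_i\in\operatorname*{argmin}_{|Y|\le2^i\Lambda^{-2}}\|a+Ya-h_i^{-1}b\|.$$

For $a,b\in\mathcal H_k^p$ and $\delta\ge\lambda^{-2d}$, we define a probability density $q_{a,b,\delta}$ on $G$ as follows. Draw $h$ uniformly from a fixed $\ell^{-2}$-net of $G$ with $\lesssim\ell^{2D}$ points. Draw each $x_i$ uniformly subject to $|x_i|\le\min(1/\ell,10\delta/\sigma_i)$. Output ${\rm GN}_{a,b}(h)\exp(\sum x_iX_i)$, using $\Lambda=\ell$. This density can be sampled and evaluated in time $\lesssim(p\lambda^d)^C$.

**Lemma 3.3** (Local search).

(a) *If $\operatorname{dist}(g,h)\le\Lambda^{-2}$, then $h'={\rm GN}_{a,b}(h)$ satisfies $\operatorname{dist}(g,h')\lesssim\Lambda^{-2}$ and $\|h'a-b\|\le3\|ga-b\|+\lambda^{-2d}$.*

(b) *If $a,b\in\mathcal H_k^p$ and $\|ga-b\|\le\delta$, then $q_{a,b,\delta}(g)\gtrsim\ell^{-2D}/\omega_\delta(a)$.*

The proof is in Appendix A.2.

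> **Algorithm 1** (Alignment of $f,f'\in\mathcal H_0^p$).
> 1. Compute $\tilde a,\tilde b$ within $\lambda^{-2d}/\ell$ of $Sf,Sf'$.
> 2. For each $\delta=2^i\lambda^{-2d}\le4$ with $i\ge0$, draw $\lceil\lambda^{4d}\rceil$ points from $q_{\tilde a,\tilde b,(4^k+3)\delta}$.
> 3. Apply ${\rm GN}_{f,f'}$, with $\Lambda=L_0$, to every point drawn.
> 4. Return the result $\hat g$ for which $\|\hat gf-f'\|$ is smallest.

**Theorem 3.4** (Orbit alignment). *Let $f,f'\in\mathcal H_0^p$ have norm at most $1$. Algorithm 1 runs in time $\lesssim(p\lambda^d)^C$, and with probability at least $1-1/\lambda$,*
$$\|\hat gf-f'\|\lesssim\lambda\min_{g\in G}\|gf-f'\|+\lambda^{-d}.$$

The running time is a fixed power of the dimension of the input. By comparison, a grid on $G$ that resolves bandwidth $\lambda$ has about $\lambda^{d(d-1)/2}$ points. The proof is in Section 5.3.

## 4. Gromov–Wasserstein Alignment

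All algorithms in this section are randomized and succeed with probability at least $0.9$, including the randomness of any samples.

### 4.1. The Sliced Distance

**Theorem 4.1** (Point clouds). *Given $n$-point clouds $\mu,\nu$ and $\varepsilon\in(0,1)$, one can find, in time $\lesssim n^C\varepsilon^{-Cd}$, a matrix $g\in G$ with*
$$\underline{\mathsf{IGW}}_g(\mu,\nu)\lesssim\underline{\mathsf{IGW}}(\mu,\nu)^{1/2}+\varepsilon .$$

One-dimensional projections of a density become smoother as $d$ grows. This offsets the remaining factor $d$ in the exponent.

**Theorem 4.2** (Densities). *Let $\mu,\nu\in\mathcal P(B)$ have densities of $L^2$ norm at most $M$. From $n$ samples of each, one can find, in time $\lesssim n^C$, a matrix $g\in G$ with*
$$\underline{\mathsf{IGW}}_g(\mu,\nu)\lesssim_M\underline{\mathsf{IGW}}(\mu,\nu)^{1/27}+n^{-1/14}.$$

These results are proved in Sections 5.4 and 5.5.

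### 4.2. The Unsliced Distance

**Theorem 4.3** (IGW alignment).

(a) *Given $n$-point clouds $\mu,\nu$ and $\varepsilon\in(0,1)$, one can find, in time $\lesssim n^C\varepsilon^{-Cd}$, a coupling with $\operatorname{dis}(\pi)\lesssim\mathsf{IGW}(\mu,\nu)^{1/8}+\varepsilon$.*

(b) *From $n$ samples of arbitrary $\mu,\nu\in\mathcal P(B)$, one can find, in time $\lesssim n^C$, a matrix $g\in G$ with*
$$\mathsf W_2(g_\sharp\mu,\nu)\lesssim\mathsf{IGW}(\mu,\nu)^{1/8}+n^{-1/(d+6)}.$$

The rate in (b) is close to the rate $n^{-1/d}$ of the empirical measure in high dimension. In the same running time, a grid on $G$ only reaches resolution $n^{-O(1/d^2)}$. See Section 5.6 for the proof.

### 4.3. A Computable Metric Equivalent to IGW

Slicing aims at a distance that is invariant, faithful to GW, and cheap both statistically and computationally. The next result provides one, and shows that its faithfulness is nearly the best possible.

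**Theorem 4.4** (Hilbertian metric). *There is a $G$-invariant map from $\mathcal P(B)$ to a Hilbert space whose induced distance $\mathsf{HGW}$ has the following properties.*

(a) $\mathsf{PW}^{d/2+4}\lesssim\mathsf{HGW}\lesssim\mathsf{PW}$. *Hence* $\mathsf{IGW}^{d/2+4}\lesssim\mathsf{HGW}\lesssim\mathsf{IGW}^{1/2}$.

(b) $\mathbb E\,\mathsf{HGW}(\hat\mu_n,\mu)\lesssim n^{-1/2}$ *for every $\mu\in\mathcal P(B)$.*

(c) *For $n$-point clouds, $\mathsf{HGW}$ can be computed to additive error $\varepsilon$ in time $\lesssim(n/\varepsilon)^C$.*

*Conversely, if a distance satisfies* (b) *and is $\gtrsim\mathsf{IGW}^\beta$, then $\beta\ge d/2$.*

The proof is in Section 5.7.

**Remark 4.5** (Quadratic cost). For centered $\mu,\nu\in\mathcal P(B)$, the GW distance with cost $|x-x'|^2$ lies between $2\,\mathsf{IGW}$ and $8\,\mathsf{PW}$. The lower bound holds because double centering is an orthogonal projection in $L^2(\pi\otimes\pi)$ that sends $|x-x'|^2$ to $-2\langle x,x'\rangle$. The upper bound follows as in Lemma 2.1. Theorems 4.3(a) and 4.4(a) therefore hold for this distance as well.

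## 5. Proofs of Main Results

### 5.1. Proof of Proposition 3.1

Equivariance follows from (1), which also shows that $f\mapsto u$ is an isometry into $L^2(\mathbb C^m;U)$. Put $w=(|u|^2+\tau^2)^{1/2}$. Then $|P(u)|\le|u|$ in Hilbert–Schmidt norm, and
$$dP_u[h]=\frac{hu^*+uh^*}{w}-\frac{\operatorname{Re}\langle u,h\rangle}{w^3}\,uu^*. \tag{4}$$
Hence $P$ is $3$-Lipschitz. On the unit sphere, $T_j$ is therefore $3$-Lipschitz and bounded by $1$, so its homogeneous extension is $4$-Lipschitz.

From now on $\|f\|=1$. We write $L'=L_{j+1}$ and $|h|_i=|(1+N)^ih|$ for $h\in U$.

**Step 1: Localization.** Since $K$ is a multiple of $e^{-N}$, we have the pointwise bounds
$$|\mathbf 1_{N>s}u|_i\lesssim s^i\tau,\qquad |u|_i\lesssim s^iw. \tag{5}$$
By (1), $z_1W_z^*=W_z^*A_1-A_1W_z^*$. So $z_1^t(1+N)^iu$ is a linear combination of the vectors
$$(1+N)^iKA_1^{t-t'}W_z^*A_1^{t'}f,\qquad 0\le t'\le t.$$
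The operator to the left of $W_z^*$ is Hilbert–Schmidt, and $\|A_1^{t'}f\|\le L^{t'/2}$. The same holds for every coordinate of $z$, so (1) gives
$$\int|z|^{2t}|u(z)|_i^2\,dz\lesssim L^t. \tag{6}$$

**Step 2: The projection loses almost nothing.** We have $uu^*(z+z')=KW_{z'}^*(W_z^*f)(W_z^*f)^*W_{z'}K$. Also $KA_i=eA_iK$ and $KA_i^*=e^{-1}A_i^*K$. Differentiating at $z'=0$ shows that $\partial^\alpha(uu^*)$ is a linear combination of operators $(Qu)(Q'u)^*$. Here $Q,Q'$ are monomials in the $A_i,A_i^*$ of total degree at most $|\alpha|$. By (5),
$$|\partial^\alpha(uu^*)|\lesssim s^{|\alpha|}w\,|u|_{|\alpha|},\qquad |\partial^\alpha(w^2)|\lesssim s^{|\alpha|}w^2.$$
The second bound gives $|\partial^\alpha(1/w)|\lesssim s^{|\alpha|}/w$, and so $|\partial^\alpha\Phi|\lesssim s^{|\alpha|}|u|_{|\alpha|}$. With (6), this yields $\|z^\beta\partial_z^\alpha\Phi\|\lesssim L^{|\beta|/2}s^{|\alpha|}$. In the variable $y=L^{-1/4}z$,
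$$\|y^\beta\partial_y^\alpha\Phi\|\lesssim(L^{1/4}s)^{|\alpha|+|\beta|}.$$

Let $N_y$ be the number operator in $y$. It is quadratic in $y$ and $\partial_y$, so $\|N_y^t\Phi\|\lesssim(L'/s)^t$. Let $N_1,N_2$ be left and right multiplication by $N$ on ${\rm HS}(U)$. By (6), $\|N_1^t\Phi\|+\|N_2^t\Phi\|\lesssim1$. These three operators commute, so $\mathcal M=N_y/L'+(N_1+N_2)/s$ satisfies $\|\mathcal M^t\Phi\|\lesssim s^{-t}$.

On the orthogonal complement of $\mathcal H_{j+1}$ we have $\mathcal M\ge1$ and $\|Xh\|\lesssim L'\|\mathcal Mh\|$. Therefore $\|X(\Phi-T_jf)\|\lesssim L's^{-t}$ for every $t\ge1$, and
$$\|X\Phi\|\le\|XT_jf\|+O(\lambda^{-\infty}). \tag{7}$$

**Step 3: The commutator inequality.** Fix $z$. Then $KW_z^*X=B_XKW_z^*$, where
$$B_X=\sum_{i,i'}X_{ii'}(e^{-1}A_i^*+\bar z_i)(eA_{i'}+z_{i'})+X_V$$
and $X_V$ is the action on $V$. Consequently
$$\|[X,Y]f\|^2=\int|B_{[X,Y]}u|^2dz,\qquad B_{[X,Y]}u=[B_X,B_Y]u,\qquad (X\Phi)(z)=dP_u[B_Xu].$$
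The last identity is the derivative of the equivariance of $f\mapsto\Phi$.

Put $R=s\sqrt L$. By (6), applied to $[X,Y]f$, the region $|z|>R$ contributes $O(\lambda^{-\infty})$ to the integral. Where $|z|\le R$ and $|u|\le\tau$, (5) gives $|B_{[X,Y]}u|\lesssim R^2s\tau$. This region also contributes $O(\lambda^{-\infty})$.

Suppose now that $|z|\le R$ and $|u|>\tau$, so that $w\le\sqrt2|u|$. Let $B_X^\circ=B_X-\sum X_{ii'}\bar z_iz_{i'}$. This operator changes the eigenvalue of $N$ by at most one, and $|B^\circ_Xh|_i\lesssim R|h|_{i+1}$. Decompose
$$B_X^\circ u=c_Xu+\xi_X,\qquad c_X\in\mathbb C,\quad \xi_X\perp u.$$
By (5), $|c_X|\lesssim Rs$. By (4), the component of $dP_u[B_Xu]$ orthogonal to $uu^*$ is $(\xi_Xu^*+u\xi_X^*)/w$. Its norm is $\sqrt2|\xi_X||u|/w$, so
$$|\xi_X|\le|(X\Phi)(z)|. \tag{8}$$

Scalars do not affect commutators. Hence
$$[B_X,B_Y]u=(B_X^\circ-c_X)\xi_Y-(B_Y^\circ-c_Y)\xi_X. \tag{9}$$
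Moreover $\mathbf 1_{N>s+1}\xi_Y=\mathbf 1_{N>s+1}(B_Y^\circ-c_Y)\mathbf 1_{N>s}u$. By (5), it follows that $|\xi_Y|_1\lesssim s|\xi_Y|+O(\lambda^{-\infty})$, and likewise for $\xi_X$. Then (8) and (9) give
$$|B_{[X,Y]}u|\lesssim Rs\big(|(X\Phi)(z)|+|(Y\Phi)(z)|\big)+O(\lambda^{-\infty}).$$
The ball $|z|\le R$ has volume polynomial in $\lambda$, and $Rs\le L'$. Integrating and using (7) proves (3).

**Step 4: Evaluation.** Each coordinate of $T_jf$ is the integral of a matrix entry of $\Phi$ against a dilated Hermite function of unit norm. By (6) with $t=m$, restricting to the cube of half-side $\sqrt L\zeta^{-1/m}$ changes $\Phi$ by $\lesssim\zeta$ in $L^2$. This cube has volume $\lesssim\lambda^{d+1}\zeta^{-2}$.

By (1), truncating $u$ to $N\le s+2\log(1/\zeta)$ also changes $\Phi$ by $\lesssim\zeta$. The truncated vector has $\lesssim\lambda^{d+1}/\zeta$ coordinates. They are explicit, because the Hermite matrix entries of $W_z$ are given by Laguerre polynomials and Gaussians.

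Since $|\Phi|\le1$, one uniform point of the cube gives an unbiased estimate of each remaining integral, with variance at most the volume of the cube. Averaging $\lesssim(\lambda^d/\zeta)^C$ such estimates proves the claim. ∎

### 5.2. Proof of Proposition 3.2

A *monomial* in $X_1,\dots,X_i$ is an expression $[X_{i_1},[X_{i_2},[\dots,X_{i_t}]]]$ with $1\le t\le D$ and all indices at most $i$. A *bracket of depth $0$* is a monomial. A *bracket of depth $j+1$* is the commutator of two brackets of depth $j$.

**Lemma 5.1** (Bases of commutators). *For every orthonormal basis $X_1,\dots,X_D$ of $\mathfrak g$, there are a basis $Z_1,\dots,Z_D$ and a set $I$ of at most $r$ indices such that:*

- *$|Z_i|\lesssim1$ and $|\det(Z_1,\dots,Z_D)|\gtrsim1$;*
- *for $i\in I$, $Z_i$ is a monomial in $X_1,\dots,X_i$;*
- *for $i\notin I$, $Z_i$ is a bracket of depth $k$ in $X_1,\dots,X_i$.*

*Proof.* Let $\mathfrak h_i$ be the subalgebra generated by $X_1,\dots,X_i$, with $\mathfrak h_0=0$. The monomials span it, because their span grows strictly with the permitted length until it stabilizes.

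Since $\mathfrak h_i$ has an invariant inner product, it is the direct sum of its center and the semisimple algebra $\mathfrak h_i'=[\mathfrak h_i,\mathfrak h_i]$; see [12, Chapter IV]. In particular $[\mathfrak h_i',\mathfrak h_i']=\mathfrak h_i'$, so the brackets of depth $k$ span $\mathfrak h_i'$.

Build the basis inductively. Given a basis of $\mathfrak h_{i-1}$, first append brackets of depth $k$ to obtain a basis of $\mathfrak h_{i-1}+\mathfrak h_i'$. Then append monomials to obtain a basis of $\mathfrak h_i$. As $\dim\mathfrak h_i\ge i$, the $i$-th vector involves only $X_1,\dots,X_i$.

To count the monomials, choose nested maximal abelian subalgebras $\mathfrak t_i\subset\mathfrak h_i$. Each $\mathfrak t_i$ contains the center of $\mathfrak h_i$, so $\mathfrak t_i/\mathfrak t_{i-1}$ maps onto $\mathfrak h_i/(\mathfrak h_{i-1}+\mathfrak h_i')$. The number of monomials appended is therefore at most
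$$\sum_i(\dim\mathfrak t_i-\dim\mathfrak t_{i-1})=\dim\mathfrak t_D\le r.$$

Finally, there are only finitely many lists of formal expressions of the required kind. The maximum of $|\det|$ over these lists is a positive continuous function on the compact set of orthonormal bases. It is therefore bounded below. ∎

*Proof of Proposition 3.2.* Apply the lemma to the singular vectors of $X\mapsto Xa$. Since $\mathcal H_k$ has bandwidth $\ell$,
$$\|[X,Y]a\|\le\ell\big(|X|\|Ya\|+|Y|\|Xa\|\big).$$
Hence a monomial $Y$ in $X_1,\dots,X_i$ satisfies $\|Ya\|\lesssim\ell^{D-1}\sigma_i$, and $\|Z_ia\|\lesssim\kappa\sigma_i$ for all $i$.

For $i\notin I$, apply (3) $k$ times to each component of $f$ and sum the squares over the components. By (2),
$$\|Z_if\|\lesssim L_1\cdots L_k\,\ell^{D-1}\sigma_i+O(\lambda^{-\infty})\lesssim\lambda\kappa(\sigma_i+\delta).$$

Let $\Gamma$ consist of the products $g'g''$, where $g'=\prod_{i\notin I}e^{t_iZ_i}$ and $g''=\prod_{i\in I}e^{t_iZ_i}$, with
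$$|t_i|\le\frac{c}{\kappa(1+\sigma_i/\delta)}\quad(i\notin I),\qquad |t_i|\le\frac{c\rho}{\kappa(1+\sigma_i/\delta)}\quad(i\in I).$$
In any unitary representation, $\|\prod e^{t_iZ_i}v-v\|\le\sum|t_i|\|Z_iv\|$. The three required inequalities follow when $c=c(d)$ is small.

By Lemma 5.1 and the inverse function theorem, $t\mapsto g'g''$ is injective with Jacobian $\gtrsim1$ on a cube whose size depends only on $d$. This gives the bound on the measure of $\Gamma$. ∎

### 5.3. Proof of Theorem 3.4

By Proposition 3.1 and Markov's inequality, Step 1 can be carried out in the stated time with failure probability at most $1/(2\lambda)$. The other steps meet the time bound by (2).

Let $g^\star$ attain the minimum $\delta^\star=\min_g\|gf-f'\|$. Consider the smallest value $\delta\ge\delta^\star$ in Step 2, so that $\delta\le2\max(\delta^\star,\lambda^{-2d})$. Put $a=Sf$ and $b=Sf'$. By equivariance and the Lipschitz bound, $\|g^\star a-b\|\le4^k\delta$.

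Take $\Gamma$ from Proposition 3.2 with $\rho=L_0^{-2}$. Every $g\in g^\star\Gamma$ satisfies $\|g\tilde a-\tilde b\|\le(4^k+3)\delta$. The singular values for $a$ and $\tilde a$ differ by at most $\ell\|a-\tilde a\|\le\delta$, so $\omega_{(4^k+3)\delta}(\tilde a)\lesssim\omega_\delta(a)$. By Lemma 3.3(b), each draw lands in $g^\star\Gamma$ with probability
$$\gtrsim\ell^{-2D}\kappa^{-D}L_0^{-2r}\ge\lambda^{-3d}.$$
Thus, with probability $1-O(\lambda^{-\infty})$, some draw has the form $g^\star g'g''$.

That draw is within $L_0^{-2}$ of $g^\star g'$, and $\|g^\star g'f-f'\|\le(\lambda+1)\delta$. Lemma 3.3(a) now gives $\|\hat gf-f'\|\le3(\lambda+1)\delta+\lambda^{-2d}$. ∎

### 5.4. Proof of Theorem 4.1

We first transfer Theorem 3.4 to functions on $\mathbb R^d$. Call $F\in L^2(\mathbb R^d;\mathbb C^p)$ *$\lambda$-smooth* if $\|x^\beta\partial^\alpha F\|\lesssim\lambda^{|\alpha|}$ for all $\alpha,\beta$. Its unitary dilate $\tilde F(y)=\lambda^{-d/4}F(y/\sqrt\lambda)$ then satisfies $\|N^t\tilde F\|\lesssim\lambda^t$. Let $F^\flat$ be the projection of $\tilde F$ onto $\mathcal H_0^p$. As $L_0=\lambda s^6$, any two $\lambda$-smooth functions satisfy
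$$\|gF^\flat-F'^\flat\|\le\|gF-F'\|\le\|gF^\flat-F'^\flat\|+O(\lambda^{-\infty}). \tag{10}$$

In each application, the coordinates of $F^\flat$ have explicit unbiased estimators of variance $\lesssim1$. For $F$ bounded and supported in $2B$, uniform sampling provides them. Averaging computes $F^\flat$ to any accuracy $\zeta$ from $\lesssim(p\lambda^d/\zeta)^C$ draws. Taking $\zeta=\lambda^{-2d}$ and rescaling by a constant, Theorem 3.4 yields, with probability at least $1-2/\lambda$, a matrix $g_\lambda$ with
$$\|g_\lambda F-F'\|\lesssim\lambda\min_g\|gF-F'\|+\lambda^{-d}. \tag{11}$$
We use (11) at *dyadic* scales $\lambda=2^i\lambda_0$. The total failure probability is at most $4/\lambda_0$.

Now let $\mu$ be an $n$-point cloud. Let $v_\theta\in\mathbb R^n$ be the vector of its sorted projections onto $\theta$, divided by $\sqrt n$. This vector has norm at most $1$ and is $1$-Lipschitz in $\theta$. With $\mathbf J$ the order-reversing permutation matrix, put
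$$Q^\pm_\mu=\tfrac12\big(v_\theta v_\theta^\intercal\pm\mathbf Jv_\theta v_\theta^\intercal\mathbf J\big).$$
The univariate solution [9, Theorem 3.1] becomes
$$\mathsf{IGW}(\theta^\intercal_\sharp\mu,\theta^\intercal_\sharp\nu)^2=|Q_\mu^+-Q_\nu^+|^2+\min_\pm|Q_\mu^-\pm Q_\nu^-|^2.$$

For real vectors $x,y$ at angle $\phi$,
$$\Big|\frac{x\otimes x}{|x|}-\frac{y\otimes y}{|y|}\Big|^2=(|x|-|y|)^2+2|x||y|(1-\cos^2\phi).$$
This lies between $\min_\pm|x\pm y|^2$ and twice that quantity. Define $\Psi_\mu(\theta)=(Q_\mu^+,\,Q_\mu^-\otimes Q_\mu^-/|Q_\mu^-|)\in\mathbb R^{n^2+n^4}$, with $0/0=0$. Then $\Psi_\mu$ is bounded and Lipschitz with absolute constants, and
$$\underline{\mathsf{IGW}}_g(\mu,\nu)\le\|g\Psi_\mu-\Psi_\nu\|_{L^2(d\theta)}\le\sqrt2\,\underline{\mathsf{IGW}}_g(\mu,\nu).$$

Fix a smooth radial function $\chi$ of unit $L^2$ norm supported in $\{1/2\le|x|\le1\}$. Let $F_\mu$ be $\chi(x)\Psi_\mu(x/|x|)$ convolved with a radial mollifier of radius $1/\lambda$. The convolution is an equivariant contraction and changes the function by $\lesssim1/\lambda$. The result is $\lambda$-smooth. Hence (11) gives
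$$\underline{\mathsf{IGW}}_{g_\lambda}(\mu,\nu)\lesssim\lambda\,\underline{\mathsf{IGW}}(\mu,\nu)+1/\lambda.$$
Some dyadic $\lambda\le\lambda_0/\varepsilon$ gives the claimed bound. We select among the candidates by estimating each squared objective to within $\varepsilon^2$, using random directions. ∎

### 5.5. Proof of Theorem 4.2

For $\alpha\in\mathcal P([-1,1])$ with characteristic function $\varphi_\alpha$, put
$$c_\alpha=(\varphi_\alpha(j)/j)_{j\ge1},\qquad \Xi(c)=(\operatorname{Re}c,\ \operatorname{Im}c\otimes\operatorname{Im}c).$$
The sequences $c_\alpha$ form a bounded set of square-summable sequences, and $\Xi$ is Lipschitz on bounded sets.

Let $E$ be the difference of the distribution functions of $\alpha$ and $\beta$. It vanishes outside $[-1,1]$, so Parseval's identity on $[-\pi,\pi]$ gives $|c_\alpha-c_\beta|\asymp\|E\|_2$. Also
$$\|E\|_2^2\le\mathsf W_1\le\mathsf W_2,\qquad \mathsf W_2^2\le2\mathsf W_1\lesssim\|E\|_2.$$
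Reflecting $\beta$ conjugates $c_\beta$. Thus $\Delta=\min(|c_\alpha-c_\beta|,|c_\alpha-\bar c_\beta|)$ satisfies $\Delta^4\lesssim\mathsf{IGW}(\alpha,\beta)\lesssim\Delta^{1/2}$, by Lemma 2.1.

For real vectors, $|x\otimes x-y\otimes y|\asymp|x-y||x+y|$. Hence $\Delta^2\lesssim|\Xi(c_\alpha)-\Xi(c_\beta)|\lesssim\Delta$. Put $\Psi_\mu(\theta)=\Xi(c_{\theta^\intercal_\sharp\mu})$. By Jensen's inequality,
$$\|g\Psi_\mu-\Psi_\nu\|\lesssim\underline{\mathsf{IGW}}_g^{1/4},\qquad \underline{\mathsf{IGW}}_g\lesssim\|g\Psi_\mu-\Psi_\nu\|^{1/4}. \tag{12}$$

Let $\hat\Psi_\mu$ be obtained by using $\hat\mu_n$ in place of $\mu$ and keeping only the indices $j\le\lambda$. Sampling contributes mean-square error $\lesssim\sum_j1/(nj^2)\lesssim1/n$. For the truncation, use $|\phi(j)|^2\le2\int_j^{j+1}(|\phi|^2+|\phi'|^2)$ along rays, followed by Plancherel's theorem:
$$\sum_{j>\lambda}j^{-2}\int|\varphi_\mu(j\theta)|^2d\theta\lesssim\lambda^{-d-1}\int_{\mathbb R^d}\big(|\varphi_\mu|^2+|\nabla\varphi_\mu|^2\big)\lesssim M^2\lambda^{-d-1}.$$

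The function $\chi(x)\hat\Psi_\mu(x/|x|)$ is $\lambda$-smooth and has at most $2\lambda^2$ components. Set $\eta=\underline{\mathsf{IGW}}(\mu,\nu)^{1/4}+n^{-1/2}$. By (11), (12) and Markov's inequality, with probability at least $0.95$,
$$\|g_\lambda\Psi_\mu-\Psi_\nu\|\lesssim_M\lambda\eta+\lambda^{-(d+1)/2}.$$
Run all dyadic $\lambda\le\lambda_0n^{1/(d+3)}$, which takes time $\lesssim n^C$. One of them makes the right side $\lesssim\eta^{(d+1)/(d+3)}\lesssim\eta^{3/5}$. By (12), its sliced cost is $\lesssim_M\eta^{3/20}$, which implies the stated bound.

We select among the candidates using the empirical sliced objective, evaluated to accuracy $n^{-1/4}$. On each slice, $\mathbb E\,\mathsf{IGW}(\hat\alpha_n,\alpha)^2\lesssim\mathbb E|c_{\hat\alpha_n}-c_\alpha|\lesssim n^{-1/2}$. By the triangle inequality, the empirical and population objectives therefore differ by $\lesssim n^{-1/4}$, uniformly in $g$, with probability at least $0.99$. ∎

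### 5.6. Proof of Theorem 4.3

Let $\mathsf h_\mu$ be the square root of the density of $\mu*\mathcal N(0,\lambda^{-2}\mathbf I)$. The following estimates are proved in Appendix A.3.

**Lemma 5.2** (Smoothed densities). *For $\mu,\nu\in\mathcal P(B)$, the function $\mathsf h_\mu$ is $\lambda$-smooth, and*
$$\|\mathsf h_\mu-\mathsf h_\nu\|\le\tfrac\lambda2\mathsf W_2(\mu,\nu),\qquad \mathsf W_2(\mu,\nu)^2\le\frac{4d}{\lambda^2}+4\|\mathsf h_\mu-\mathsf h_\nu\|,\qquad \mathbb E\|\mathsf h_{\hat\mu_n}-\mathsf h_\mu\|^2\lesssim\frac{\lambda^d}n.$$

For a point cloud, the coefficient of $\mathsf h_\mu$ along a unit vector $\phi$ has the unbiased estimator $\phi(Y)/\mathsf h_\mu(Y)$, where $Y$ has density $\mathsf h_\mu^2$. Its second moment is $1$, so (11) applies.

(a) By (11) and Lemma 5.2,
$$\mathsf W_2((g_\lambda)_\sharp\mu,\nu)^2\lesssim\lambda^{-2}+\lambda^2\,\mathsf{PW}(\mu,\nu).$$
For each dyadic $\lambda\le\lambda_0/\varepsilon$, solve the assignment problem between $(g_\lambda)_\sharp\mu$ and $\nu$, and keep the best. Its $\mathsf W_2$ cost is $\lesssim\mathsf{PW}^{1/4}+\varepsilon$. Lemma 2.1 completes the proof.

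(b) Apply (11) to the empirical measures. For any fixed $\lambda$, with probability at least $0.95$,
$$\mathsf W_2((g_\lambda)_\sharp\mu,\nu)^2\lesssim\lambda^{-2}+\lambda^2\,\mathsf{PW}(\mu,\nu)+\lambda^{1+d/2}n^{-1/2}.$$
For some dyadic $\lambda\le\lambda_0n^{1/(d+6)}$, the right side is $\lesssim\mathsf{PW}^{1/2}+n^{-2/(d+6)}$. Running all these scales takes time $\lesssim n^C$.

We select using the empirical assignment cost. This adds an error $\lesssim n^{-1/(d+6)}$ with probability at least $0.99$, since Lemma 5.2 gives $\mathbb E\,\mathsf W_2(\hat\mu_n,\mu)^2\lesssim n^{-2/(d+6)}$. ∎

### 5.7. Proof of Theorem 4.4

**Construction.** For each dyadic $\lambda$, set $\delta=\lambda^{-13/4}$ and
$$v_\mu=\Big(\frac{S\mathsf h_\mu^\flat}{\delta},\ \frac{\mathsf h_\mu^\flat}{\lambda\delta}\Big)\in\mathcal H_k\oplus\mathcal H_0,\qquad \mathcal K(v,v')=\int_Ge^{-\|gv-v'\|^2/2}\,dg.$$
Averaging a feature map of the Gaussian kernel over $G$ gives an invariant map $\Theta$ with $\langle\Theta(v),\Theta(v')\rangle=\mathcal K(v,v')$. Put $\psi=\Theta/\|\Theta\|$ and
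$$\mathsf{HGW}(\mu,\nu)^2=\sum_{\lambda\text{ dyadic}}\lambda^{-d-8}\,\|\psi(v_\mu)-\psi(v_\nu)\|^2.$$
This distance is Hilbertian and invariant. The second component of $v_\mu$ separates distributions, and the first makes $\mathcal K$ computable.

**Upper bounds.** Let $\|v\|\le3/\delta$. Integrating over the ball of radius $\delta/L_0$ in $G$ gives
$$\mathcal K(v,v)\gtrsim(\delta/L_0)^D. \tag{13}$$
Differentiating $\mathcal K$ once in each argument gives
$$\|d\Theta_v[h]\|^2\le\|h\|^2\int\big(1+\|gv-v\|^2\big)e^{-\|gv-v\|^2/2}dg.$$
Under the probability density $e^{-\|gv-v\|^2/2}/\mathcal K(v,v)$, the mean of $e^{\|gv-v\|^2/2}$ is $1/\mathcal K(v,v)$. By Jensen's inequality and (13), the mean of $\|gv-v\|^2$ is $\lesssim\log\lambda$. So $\psi$ has Lipschitz constant $\lesssim\sqrt{\log\lambda}$ on the ball $\|v\|\le3/\delta$, and
$$\|\psi(v_\mu)-\psi(v_\nu)\|^2\lesssim\lambda^7\|\mathsf h_\mu-\mathsf h_\nu\|^2.$$
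Lemma 5.2 now yields $\mathsf{HGW}^2\lesssim\mathsf W_2^2\sum_\lambda\lambda^{1-d}$ and $\mathbb E\,\mathsf{HGW}(\hat\mu_n,\mu)^2\lesssim n^{-1}\sum_\lambda\lambda^{-1}$. Together with invariance, this proves (b) and the upper bound in (a).

**Lower bound.** Suppose $\mathsf{PW}(\mu,\nu)>0$. Take the smallest dyadic $\lambda$ with $\lambda^2\mathsf{PW}^2\ge4d+8$. Since $\mathsf{PW}\le2$, we have $\lambda\lesssim1/\mathsf{PW}$.

By Lemma 5.2 and (10), $\|g\mathsf h_\mu^\flat-\mathsf h_\nu^\flat\|\ge\lambda^{-2}$ for all $g$. Hence $\|gv_\mu-v_\nu\|\ge\lambda^{1/4}$, and $\mathcal K(v_\mu,v_\nu)\le e^{-\sqrt\lambda/2}$. By (13), $\langle\psi(v_\mu),\psi(v_\nu)\rangle\le1/2$. Therefore $\mathsf{HGW}^2\ge\lambda^{-d-8}\gtrsim\mathsf{PW}^{d+8}$. With Lemma 2.1, this completes (a).

**Computation.** The scales with $\lambda^{d+8}>16/\varepsilon^2$ contribute at most $\varepsilon^2/2$ to $\mathsf{HGW}^2$. At each remaining scale, it suffices to compute $\|\psi(v_\mu)-\psi(v_\nu)\|^2$ to within $\varepsilon^2$, in time $\lesssim(n\lambda^d/\varepsilon)^C$ and with failure probability at most $1/\lambda$.

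Let $c=c(d)$ be small. Compute $v,v'$ within $c\varepsilon^2/\lambda$ of $v_\mu,v_\nu$, and write $a/\delta,b/\delta$ for their first components. By the Lipschitz bound on $\psi$, we may work with $v,v'$.

Apply Proposition 3.2 to $\mathsf h_\mu^\flat$ with $\rho=\delta/\ell$. Since $\rho L_0\le\lambda\delta$, every $g\in\Gamma$ satisfies $\|gv-v\|\le5$. Also $\omega_\delta(a)\asymp\omega_\delta(S\mathsf h_\mu^\flat)$, as in Section 5.3. The same reasoning applies to $\nu$, so
$$\mathcal K(v,v)\gtrsim\lambda^{-3d}\omega_\delta(a),\qquad \mathcal K(v',v')\gtrsim\lambda^{-3d}\omega_\delta(b). \tag{14}$$

By symmetry assume $\omega_\delta(a)\le\omega_\delta(b)$, and put $\mathcal K_0=\lambda^{-3d}\omega_\delta(a)$. Define $t$ by $e^{-t^2/2}=c\varepsilon^2\mathcal K_0$. Since $\omega_\delta(a)\gtrsim(\delta/\ell)^D$, we have $t^2\lesssim\log(\lambda/\varepsilon)$. The region $\|ga-b\|>t\delta$ contributes at most $c\varepsilon^2\mathcal K_0$ to $\mathcal K(v,v')$. On its complement, Lemma 3.3(b) gives
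$$1/q_{a,b,t\delta}\lesssim\ell^{2D}t^D\omega_\delta(a)\lesssim\lambda^{4d}\varepsilon^{-1}\mathcal K_0.$$
Importance sampling with $\lesssim(\lambda^d/\varepsilon)^C$ draws therefore estimates $\mathcal K(v,v')$ to within $2c\varepsilon^2\mathcal K_0$. By (14), this error is $\lesssim c\varepsilon^2\sqrt{\mathcal K(v,v)\mathcal K(v',v')}$.

The same procedure, applied to $(v,v)$ and $(v',v')$, estimates the two diagonal values with relative error $\lesssim c\varepsilon^2$. This proves (c).

**Optimality.** Let $\mu$ be uniform on $B$. For small $c$, any $n$ balls of radius $cn^{-1/d}$ cover at most half of its mass. Thus $\mathsf{PW}(\hat\mu_n,\mu)\gtrsim n^{-1/d}$ for every sample. The last assertion of Lemma 2.1 gives $\mathsf{IGW}(\hat\mu_n,\mu)\gtrsim n^{-1/d}$. A distance as in the statement then forces $n^{-\beta/d}\lesssim n^{-1/2}$ for all $n$, so $\beta\ge d/2$. ∎

## 6. Conclusion and Future Directions

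We have shown that, up to a dimension-free Hölder loss, the exponent in the cost of global alignment scales with the rank of the orthogonal group rather than its dimension. This gives global guarantees for sliced and unsliced IGW in time $\varepsilon^{-O(d)}$. It also gives a metric on isomorphism classes with a parametric rate, a polynomial-time algorithm, and a nearly optimal comparison with IGW.

Three questions remain open. We do not know whether additive error $\varepsilon$, or even a constant-factor approximation of sliced IGW, is attainable in time $\varepsilon^{-O(d)}$. We do not know whether Theorem 4.2 extends to singular distributions. Finally, the threshold $\lambda_0(d)$ in our analysis is far too large for implementation, and we report no experiments. It would be useful to learn whether one or two demodulation steps already give a reliable initialization for the local method of [9].

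## Appendix A. Proofs of Auxiliary Results

### A.1. Proof of Lemma 2.1

On $B$ we have $|\langle x,x'\rangle-\langle y,y'\rangle|\le|gx-y|+|gx'-y'|$. This gives both upper bounds.

For the lower bounds, take an optimal coupling for IGW. Transform the two marginals orthogonally so that $\mathbb E\,xy^\intercal$ is diagonal with entries $c_i\ge0$. Put $a_i=\mathbb Ex_i^2$, $b_i=\mathbb Ey_i^2$ and $e_i=\mathbb E(x_i-y_i)^2=a_i+b_i-2c_i$. Since $2c_i^2\le c_i(a_i+b_i)$,
$$\mathsf{IGW}^2\ge\sum_i(a_i^2+b_i^2-2c_i^2)\ge\frac12\sum_i(a_i+b_i)e_i.$$
We also have $\sum_ie_i\ge\mathsf{PW}^2$. The bound $a_i+b_i\ge e_i$ and the Cauchy–Schwarz inequality give $\mathsf{IGW}^2\ge\mathsf{PW}^4/(2d)$. The bound $b_i\ge c$ gives the last assertion. ∎

### A.2. Proof of Lemma 3.3

From $e^Xa-a-Xa=\int_0^1(e^{tX}-1)Xa\,dt$ we obtain
$$\|e^Xa-a-Xa\|\le\tfrac12\Lambda|X|\,\|Xa\|. \tag{15}$$
In particular, $\|Xa\|\le2\|e^Xa-a\|$ when $\Lambda|X|\le1$.

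(a) Put $\delta=\|ga-b\|$, $e_i=\|h_ia-b\|$ and $\eta_i=2^{i-1}/\Lambda$. By induction, $g=h_ie^X$ for some $|X|\le2^i\Lambda^{-2}$. Then $\|Xa\|\le2(\delta+e_i)$.

Comparing $Y_i$ with $X$ shows that the $i$-th least squares problem has value at most $\delta+2\eta_i(\delta+e_i)$. Comparing it with $0$ shows that $\|Y_ia\|\le2e_i$. By (15), for $\lambda\ge\lambda_0$,
$$e_{i+1}\le\delta+2\eta_i(\delta+e_i)+2\eta_ie_i\le2\delta+\Lambda^{-1/2}e_i.$$
Since $e_0\le4$, we get $e_J\le3\delta+4\Lambda^{-J/2}\le3\delta+\lambda^{-2d}$.

(b) Take a net point $h$ within $\ell^{-2}$ of $g$. By (a), $g={\rm GN}_{a,b}(h)e^X$ with $|X|\lesssim\ell^{-2}$ and $\|e^Xa-a\|\le5\delta$. Hence $\|Xa\|\le10\delta$, and $X$ lies in the box from which the $x_i$ are drawn.

That box has volume $\lesssim\omega_\delta(a)$, and the exponential map is injective on it with Jacobian $\asymp1$. The point $h$ is drawn with probability $\gtrsim\ell^{-2D}$. The bound follows. ∎

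### A.3. Proof of Lemma 5.2

Let $Y=X+Z/\lambda$, where $X\sim\mu$ and $Z$ is an independent standard Gaussian. Let $\varrho=\mathsf h_\mu^2$ be the density of $Y$. Then
$$\partial^\alpha\varrho(y)/\varrho(y)=\lambda^{|\alpha|}\,\mathbb E[p_\alpha(Z)\mid Y=y]$$
for a fixed polynomial $p_\alpha$. The ratio $\partial^\alpha\mathsf h_\mu/\mathsf h_\mu$ is a linear combination of products of such terms, of total order $|\alpha|$. All moments of $Y$ and $Z$ are bounded, so the Hölder and Jensen inequalities give $\lambda$-smoothness.

For point masses, $\|\mathsf h_{\delta_x}-\mathsf h_{\delta_y}\|^2=2(1-e^{-\lambda^2|x-y|^2/8})\le\lambda^2|x-y|^2/4$. Joint convexity of the squared Hellinger distance gives the first inequality.

For the second, couple $X+Z/\lambda$ and $X'+Z'/\lambda$ maximally, where $X'\sim\nu$. They differ with probability at most $\|\mathsf h_\mu-\mathsf h_\nu\|$, and on that event $|X-X'|^2\le4$. When they agree, $|X-X'|^2=|Z-Z'|^2/\lambda^2$, which contributes at most $4d/\lambda^2$ in expectation.

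For the third, let $\phi$ be the density of $Z/\lambda$ and $\hat\varrho=\hat\mu_n*\phi$. Then
$$\mathbb E\big(\sqrt{\hat\varrho(y)}-\sqrt{\varrho(y)}\big)^2\le\frac{\mathbb E\,\phi(y-X)^2}{n\,\varrho(y)}\le\frac1n\sup_{x\in B}\phi(y-x).$$
The integral of the right side over $y$ is $\lesssim\lambda^d/n$. ∎
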